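\documentclass{amsart}
\usepackage{amssymb}
\numberwithin{equation}{section}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\abs}[1]{\left\lvert#1\right\rvert}
\newcommand{\ip}[2]{\left\langle #1, #2 \right\rangle}
\DeclareMathOperator{\Fix}{\mathcal{F}}
\DeclareMathOperator{\diam}{diam}
\newcommand{\CAT}{\textup{CAT}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\allowdisplaybreaks

\title[Exact rates for metrically nonspreading mappings]
{The exact rate of asymptotic regularity of metrically nonspreading
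mappings in Hadamard spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $T$ be a metrically nonspreading self-mapping of an Hadamard space,
not necessarily continuous, which has a fixed point within distance $R$
of $x$. We prove that the largest possible value of
$d(T^nx,T^{n+1}x)^2$ is exactly $4c_nR^2$, where
$c_n=\binom{2n}{n}4^{-n}$, and we construct one orbit which attains this
value for every $n$. For closed convex subsets of Hilbert spaces, the
optimal factor in place of $4$ tends to $\max_t 4tD(t)=2.569\dots$ as
$n\to\infty$, where $D$ is Dawson's integral. Sharp asymptotic bounds for
individual orbits are also given.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

Nonspreading mappings were introduced by Kohsaka and Takahashi~\cite{KT}
as a class containing the resolvents of maximal monotone operators in
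smooth, strictly convex, and reflexive Banach spaces. Their metric
counterpart was studied by Kohsaka~\cite{K}. A self-mapping $T$ of a
metric space $(X,d)$ is called metrically nonspreading if
\begin{equation}\label{eq:mn}
 2d(Tx,Ty)^2\leq d(Tx,y)^2+d(Ty,x)^2
\end{equation}
for all $x,y\in X$. It is called firmly metrically nonspreading if
\eqref{eq:mn} still holds after $d(Tx,x)^2+d(Ty,y)^2$ is added to its
left-hand side. In Hadamard spaces, mappings of the second kind are
nonexpansive and include metric projections and proximity mappings,
while mappings of the first kind may be discontinuous
\cite[Section~3]{K}. See \cite{CK,K26} for recent applications.

Our starting point is the following result, in which $\Fix(T)$ is the
fixed point set of $T$.

\begin{theorem}[{\cite[Lemma~4.6 and Theorem~4.8]{K}}]\label{thm:K}
Let $T$ be a metrically nonspreading self-mapping of a metric space $X$
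with $\Fix(T)\neq\emptyset$, and let $x\in X$. Then
$d(T^nx,T^{n+1}x)\to0$. If $X$ is an Hadamard space, then $\{T^nx\}$ is
$\Delta$-convergent to a fixed point of $T$.
\end{theorem}

Asymptotic regularity is proved twice in \cite{K}. For firmly metrically
nonspreading mappings there is a telescoping argument
\cite[Lemma~4.7]{K}, which in an Hadamard space yields
\begin{equation}\label{eq:firm}
 d(T^nx,T^{n+1}x)^2\leq\frac{R^2}{n+1},
 \qquad R=d\bigl(x,\Fix(T)\bigr).
\end{equation}
For general metrically nonspreading mappings, the proof rests on a lemma
of Suzuki on double sequences \cite[Lemma~11]{S}. That argument uses
nothing about the geometry of $X$ and never evaluates $T$ between the
points of the orbit. One may therefore expect a better estimate for
mappings defined on a whole space of nonpositive curvature.

Sharp answers to such questions are known for some nonexpansive
iterations. For the Krasnosel'ski\u{\i}--Mann iteration in normed spaces,
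the estimate of Baillon and Bruck~\cite{BB} was extended to variable
weights by Cominetti, Soto, and Vaisman~\cite{CSV}, and Bravo and
Cominetti~\cite{BC} proved that its constant $1/\sqrt{\pi}$ is optimal.
Leu\c{s}tean~\cite{L} obtained a quadratic rate in $\CAT(0)$ spaces. For
firmly nonexpansive mappings in Hilbert spaces, Gu and Yang~\cite{GY}
showed that the optimal form of \eqref{eq:firm} has the additional factor
$(n/(n+1))^n$. None of these results covers the class \eqref{eq:mn}.

In this paper we determine how far the first assertion of
Theorem~\ref{thm:K} can be improved. Put
\begin{equation}\label{eq:constants}
 c_n=\binom{2n}{n}4^{-n}\sim\frac1{\sqrt{\pi n}},\qquad
 D(t)=e^{-t^2}\int_0^te^{s^2}\,ds,\qquad
 \Lambda=\sup_{t\geq0}2tD(t).
\end{equation}
The function $D$ is Dawson's integral, and numerically
$\Lambda=1.2847\dots$. For metrically nonspreading self-mappings with a
fixed point, and with $R$ as in \eqref{eq:firm}, we prove the following.
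\begin{itemize}
 \item The estimate
 \begin{equation}\label{eq:main}
  d(T^nx,T^{n+1}x)^2\leq4c_nR^2,
 \end{equation}
 which holds in every metric space, is an equality for all $n$ along one
 nonconstant orbit in a bounded Hadamard space
 (Theorem~\ref{thm:extremal}). Thus nonpositive curvature gives no
 improvement at any step.
 \item For each $n$, the constant $4c_n$ is also optimal over the class of
 all finite dimensional Hadamard manifolds (Theorem~\ref{thm:manifold}).
 \item Over closed convex subsets of Hilbert spaces, the optimal constant
 at step $n$ is $(2\Lambda+o(1))c_n$ as $n\to\infty$
 (Theorem~\ref{thm:Dawson}).
 \item Along a fixed orbit, the largest possible value of
 $\limsup_n c_n^{-1}d(T^nx,T^{n+1}x)^2$ is $4R^2$ over Hadamard spaces and
 $2R^2$ over closed convex subsets of Hilbert spaces
 (Theorem~\ref{thm:orbit}).
\end{itemize}
These statements concern the full class \eqref{eq:mn}. We do not claim that
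the constants remain optimal for its continuous members.

Inequality \eqref{eq:main} itself is a quantitative reading of Suzuki's
lemma, obtained by counting lattice paths in the spirit of \cite{CSV}. The
main contributions are the example that attains it and the determination
of the Hilbert space constant. In the example, coalescing random walks
produce the orbit in a space of random points of a tree, and a resolvent
supplies the values of the mapping off the orbit. The plan of prescribing
an orbit first and extending afterwards is familiar from the example of
Genel and Lindenstrauss~\cite{GL}.

\section{Preliminaries}
\label{sec:pre}

We write $\N=\{1,2,\dots\}$ and $\N_0=\N\cup\{0\}$. Hilbert spaces are
real. If $E$ is a subset of a metric space $X$, we say that a mapping with
values in $X$ is metrically nonspreading on $E$ when \eqref{eq:mn} holds
for all $x,y\in E$. Taking $y=u\in\Fix(T)$ in \eqref{eq:mn} gives
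\begin{equation}\label{eq:quasi}
 d(Tx,u)\leq d(x,u).
\end{equation}

An Hadamard space is a complete $\CAT(0)$ space; see \cite{B} for the facts
recalled here. The point of the geodesic from $x$ to $y$ at distance
$t\,d(x,y)$ from $x$ is written $(1-t)x\oplus ty$. We have
\begin{equation}\label{eq:convex}
 d\bigl((1-t)x\oplus ty,z\bigr)^2\leq(1-t)d(x,z)^2+t\,d(y,z)^2.
\end{equation}
The metric is convex, that is, the function
$t\mapsto d\bigl((1-t)x\oplus ty,(1-t)x'\oplus ty'\bigr)$ is convex on
$[0,1]$. The metric projection $P_C$ onto a nonempty closed convex set $C$
is nonexpansive. A bounded sequence $\{x_n\}$ is $\Delta$-convergent to $u$
if, for every subsequence $\{x_{n_k}\}$, the point $u$ is the unique
minimizer of $y\mapsto\limsup_kd(x_{n_k},y)$. In a closed convex subset of a
Hilbert space this is weak convergence.

Complete $\R$-trees are Hadamard spaces. So are Hadamard manifolds, that
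is, complete simply connected Riemannian manifolds of nonpositive
sectional curvature. We shall use two further known results.

\begin{lemma}[{\cite[Proposition~3.10]{St}}]\label{lem:L2}
Let $(\Omega,\PP)$ be a probability space, $Y$ a separable Hadamard space,
and $o\in Y$. Let $L^2(\Omega;Y)$ be the set of measurable mappings
$x\colon\Omega\to Y$ with $\int d(x(\omega),o)^2\,d\PP<\infty$, identified
when they agree almost everywhere. With the metric given by
\[
 d(x,y)^2=\int d\bigl(x(\omega),y(\omega)\bigr)^2\,d\PP,
\]
it is an Hadamard space, and its geodesics are formed pointwise.
\end{lemma}

\begin{lemma}[\cite{V}; see also \cite{LS}]\label{lem:Valentine}
Let $Y$ be a finite dimensional real hyperbolic space of constant negative
curvature. Every nonexpansive mapping from a subset of $Y$ into $Y$ extends
to a nonexpansive self-mapping of $Y$.
\end{lemma}

\section{Constructions of metrically nonspreading mappings}
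\label{sec:constructions}

This section provides two ways of extending a mapping which is metrically
nonspreading on a subset. The first works in every Hadamard space. Like
\cite[Example~3.3]{K}, it patches two mappings together, but the set on
which they are exchanged need not be a ball.

\begin{lemma}\label{lem:patch}
Let $U$ be a nonexpansive self-mapping of an Hadamard space $X$ which is
metrically nonspreading on a subset $E$. Then there is a metrically
nonspreading self-mapping $T$ of $X$ such that $T=U$ on $E$ and
$\Fix(T)=\Fix(U)$.
\end{lemma}

\begin{proof}
For $x\in X$, the mapping $z\mapsto\frac12x\oplus\frac12Uz$ is
$\frac12$-Lipschitz. Let $Jx$ be its unique fixed point. Clearly $Jx=x$ if
and only if $Ux=x$. Define
\[
 Tx=\begin{cases}Ux&(x\in E);\\ Jx&(x\in X\setminus E).\end{cases}
\]
Then $\Fix(T)=\Fix(U)$, and \eqref{eq:mn} holds when $x,y\in E$. For all
$x,y\in X$, inequality \eqref{eq:convex} gives
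\[
 2d(Jx,Uy)^2\leq d(x,Uy)^2+d(UJx,Uy)^2\leq d(x,Uy)^2+d(Jx,y)^2.
\]
Hence \eqref{eq:mn} holds when exactly one of the two points lies in $E$.

It remains to see that $J$ is metrically nonspreading. This comes from the
well-known firm nonexpansiveness of resolvents (cf.~\cite{ALL}), and we
include the argument. Put $z=Jx$ and $w=Jy$. The convex function
\[
 f(t)=d\bigl((1-t)x\oplus tUz,(1-t)y\oplus tUw\bigr)
\]
satisfies $f(1)\leq d(z,w)=f(1/2)$. Thus $f\geq d(z,w)$ on $[0,1/2]$.
Applying \eqref{eq:convex} twice, we obtain, for $s\in(0,1)$,
\begin{align*}
 d(z,w)^2
 &\leq d\bigl(sx\oplus(1-s)z,\,sy\oplus(1-s)w\bigr)^2\\
 &\leq s^2d(x,y)^2+s(1-s)\bigl(d(x,w)^2+d(z,y)^2\bigr)+(1-s)^2d(z,w)^2.
\end{align*}
Move the last term to the left, divide by $s$, and let $s\to0$. The result
is $2d(z,w)^2\leq d(x,w)^2+d(z,y)^2$.
\end{proof}

In Hilbert spaces no nonexpansive mapping is needed. The next proof adapts
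the classical convexity method for extension theorems of Kirszbraun type;
see \cite{M}.

\begin{lemma}\label{lem:extension}
Let $C$ be a closed convex subset of a Hilbert space, $E$ a nonempty subset
of $C$, and $T\colon E\to C$ a mapping which is metrically nonspreading on
$E$. Then $T$ extends to a metrically nonspreading self-mapping of $C$.
\end{lemma}

\begin{proof}
By Zorn's lemma, it suffices to extend $T$ to one point $x\in C\setminus E$.
We need $u\in C$ such that
\[
 f_y(u):=2\norm{u-Ty}^2-\norm{u-y}^2-\norm{x-Ty}^2\leq0
\]
for all $y\in E$. Each $f_y$ is the sum of $\norm{\,\cdot\,}^2$ and a
continuous affine function, so $\{u\in C:f_y(u)\leq0\}$ is weakly compact.
It is therefore enough to treat finitely many points $y_1,\dots,y_N\in E$.

Let $\mu_1,\dots,\mu_N\geq0$ have sum $1$. Put $u=\sum_j\mu_jTy_j$ and
$V=\sum_j\mu_j\norm{u-Ty_j}^2$. Then
$\sum_j\mu_j\norm{z-Ty_j}^2=V+\norm{z-u}^2$ for every $z$. Multiplying
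\eqref{eq:mn} for the pair $(y_j,y_k)$ by $\mu_j\mu_k$ and summing, we get
\[
 4V\leq2V+2\sum_k\mu_k\norm{u-y_k}^2.
\]
Consequently $\sum_j\mu_jf_{y_j}(u)\leq2V-V-V=0$. The function
$(u,\mu)\mapsto\sum_j\mu_jf_{y_j}(u)$ is continuous, convex in $u$, and
linear in $\mu$. The minimax theorem now provides a point $u$ in the convex
hull of $Ty_1,\dots,Ty_N$ with $\max_jf_{y_j}(u)\leq0$.
\end{proof}

\section{The exact rate in Hadamard spaces}
\label{sec:Hadamard}

In this section, we derive \eqref{eq:main} and then construct a mapping
which attains it.

Let $a\colon\N_0\times\N_0\to[0,1]$ be the symmetric function determined by
$a(n,n)=0$ for $n\in\N_0$, $a(0,m)=1$ for $m\in\N$, and
\begin{equation}\label{eq:a}
 2a(n,m)=a(n-1,m)+a(n,m-1)\qquad(1\leq n<m).
\end{equation}
By induction, $a(n,m)>0$ whenever $n\neq m$. For $n\in\N$, put
\[
 p_n(m)=\frac{m-1}{n}\binom{2n-m}{n-1}2^{-(2n-m+1)}
 \qquad(2\leq m\leq n+1),
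\]
and $p_n(m)=0$ for all other integers $m$. We begin with an explicit form
of \cite[Lemma~11]{S}.

\begin{lemma}\label{lem:paths}
Let $A$ be a real function on $\{(j,k)\in\N_0^2:j\leq k\}$ such that
$A(j,j)=0$ for all $j$ and
\begin{equation}\label{eq:sub}
 2A(j,k)\leq A(j-1,k)+A(j,k-1)\qquad(1\leq j<k).
\end{equation}
Then, for every $n\in\N$,
\begin{equation}\label{eq:paths}
 A(n,n+1)\leq\sum_mp_n(m)A(0,m),
\end{equation}
with equality if equality always holds in \eqref{eq:sub}. Moreover,
\begin{equation}\label{eq:tail}
 \sum_{m>k}p_n(m)=c_n\prod_{j=0}^{k-1}\Bigl(1-\frac{j}{2n-j}\Bigr)
 \qquad(0\leq k\leq n)
\end{equation}
and
\begin{equation}\label{eq:moments}
 a(n,n+1)=\sum_mp_n(m)=c_n,\qquad\sum_mm\,p_n(m)=1.
\end{equation}
\end{lemma}

\begin{proof}
Starting from $A(n,n+1)$, apply \eqref{eq:sub} repeatedly until every
argument lies on the diagonal or has first coordinate $0$. The resulting
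terms correspond to lattice paths, a path with $l$ steps has weight
$2^{-l}$, and the terms on the diagonal vanish. A path ending at $(0,m)$
off the diagonal has $2\leq m\leq n+1$, and its last step starts at
$(1,m)$. During its first $2n-m$ steps, the difference of the coordinates
moves from $1$ to $m-1$, increases $n-1$ times, and never vanishes. By the
reflection principle, the number of such paths is
\[
 \binom{2n-m}{n-1}-\binom{2n-m}{n}=\frac{m-1}{n}\binom{2n-m}{n-1}.
\]
This proves \eqref{eq:paths} and its equality case.

Put $t_k=\binom{2n-k}{n}2^{-(2n-k)}$ for $0\leq k\leq n$, and $t_{n+1}=0$.
For $0\leq k\leq n$ we have
\begin{equation}\label{eq:tk}
 t_{k+1}=\Bigl(1-\frac{k}{2n-k}\Bigr)t_k,\qquad
 p_n(k+1)=\frac{k}{2n-k}\,t_k=t_k-t_{k+1}.
\end{equation}
Since $t_0=c_n$, both sides of \eqref{eq:tail} equal $t_k$. Finally,
\eqref{eq:moments} follows from \eqref{eq:tail} with $k=0$ and from the
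equality case of \eqref{eq:paths} for $A=a$ and for $A(j,k)=k-j$.
\end{proof}

\begin{lemma}\label{lem:upper}
Let $T$ be a metrically nonspreading self-mapping of a metric space $X$,
let $x\in X$, and put $x_n=T^nx$. Then the following hold.
\begin{enumerate}
 \item[(i)] For $0\leq j<n$,
 \[
  d(x_n,x_{n+1})^2\leq\sum_{m\geq2}p_{n-j}(m)\,d(x_j,x_{j+m})^2.
 \]
 \item[(ii)] If $\delta=\sup_kd(x_0,x_k)$ is finite, then
 $d(x_n,x_m)^2\leq a(n,m)\delta^2$ for all $n,m\in\N_0$.
 \item[(iii)] If $\Fix(T)\neq\emptyset$, then
 $d(x_n,x_m)^2\leq4a(n,m)\,d(x,\Fix(T))^2$ for all $n,m\in\N_0$.
 In particular, \eqref{eq:main} holds.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:mn}, the squared distances along any orbit satisfy
\eqref{eq:sub}. Part (i) is \eqref{eq:paths} for the orbit of $x_j$, and
(ii) follows from \eqref{eq:a} by induction on $n+m$. By \eqref{eq:quasi},
$\delta\leq2d(x,u)$ for every $u\in\Fix(T)$. This gives (iii).
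\end{proof}

We come to the main example. It turns all the inequalities of
Lemma~\ref{lem:upper}~(iii) into equalities at once.

\begin{theorem}\label{thm:extremal}
There exist a bounded Hadamard space $X$, a metrically nonspreading
self-mapping $T$ of $X$ with exactly one fixed point $o$, and $x_0\in X$
with $d(x_0,o)=1$ such that
\[
 d(T^nx_0,T^mx_0)^2=4a(n,m)
\]
for all $n,m\in\N_0$. In particular, $d(T^nx_0,T^{n+1}x_0)^2=4c_n$ for all
$n\in\N_0$.
\end{theorem}

\begin{proof}
We first represent $a$ by coalescing random walks, using their standard
construction from Poisson processes \cite{G}. Let $\Omega$ be the set of
sequences $\omega=(\omega_1,\omega_2,\dots)$, where each $\omega_k$ is an
unbounded subset of $(0,\infty)$ with finitely many points in every bounded
interval. Let $\PP$ be the law under which the $\omega_k$ are independent
Poisson processes of rate one. The shift
$\sigma\omega=(\omega_2,\omega_3,\dots)$ preserves $\PP$. Define $\tau_0=0$
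and
\begin{equation}\label{eq:tau}
 \tau_{n+1}(\omega)=\min\{t\in\omega_1:t>\tau_n(\sigma\omega)\}.
\end{equation}
In words, a particle starts from the site $n$ at time $0$, and it jumps from
a site $k\geq1$ to $k-1$ at the first time in $\omega_k$ after its arrival at
$k$. Then $\tau_n$ is the time at which it reaches $0$.

We claim that
\begin{equation}\label{eq:coalesce}
 \PP(\tau_n\neq\tau_m)=a(n,m).
\end{equation}
This is clear if $n=m$ or if one index is $0$. Let $1\leq n<m$ and
$\rho=\min(\omega_n\cup\omega_m)$. Almost surely $\rho$ belongs to exactly one
of $\omega_n$ and $\omega_m$, and each alternative has probability $1/2$. By
the strong Markov property, the sequence $\omega'$ given by
$\omega'_k=(\omega_k-\rho)\cap(0,\infty)$ has law $\PP$ and is independent of
which alternative occurs. The particles started from $n$ and $m$ do not
move before time $\rho$. Hence
\[
 \bigl(\tau_n(\omega)-\rho,\ \tau_m(\omega)-\rho\bigr)=
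 \begin{cases}
  \bigl(\tau_{n-1}(\omega'),\tau_m(\omega')\bigr)&(\rho\in\omega_n);\\
  \bigl(\tau_n(\omega'),\tau_{m-1}(\omega')\bigr)&(\rho\in\omega_m)
 \end{cases}
\]
almost surely. Thus the left-hand side of \eqref{eq:coalesce} satisfies the
recursion \eqref{eq:a}, and the claim follows.

We next define the space and the orbit. Let $\{e_j\}$ be the unit vectors of
$\ell^1(\N_0)$, and give
\[
 Y=\{te_j:0\leq t\leq1,\ j\in\N_0\}
\]
the $\ell^1$ metric. This is a complete separable $\R$-tree, made of unit
segments joined at the origin. By Lemma~\ref{lem:L2}, $X=L^2(\Omega;Y)$ is a
bounded Hadamard space. Let $o\in X$ be the constant mapping $0$, and put
\[
 \lambda_n(\omega)=\min\{j\in\N_0:\tau_j(\omega)=\tau_n(\omega)\},
 \qquad x_n(\omega)=e_{\lambda_n(\omega)}.
\]
Note that $\lambda_n\leq n$, and that $\lambda_n(\omega)=\lambda_m(\omega)$ if
and only if $\tau_n(\omega)=\tau_m(\omega)$. By \eqref{eq:coalesce},
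\begin{equation}\label{eq:distances}
 d(x_n,o)=1,\qquad d(x_n,x_m)^2=4a(n,m).
\end{equation}

We now find a nonexpansive mapping with orbit $\{x_n\}$. For
$\omega\in\Omega$, define $F_\omega\colon Y\to Y$ by
$F_\omega(te_j)=te_{\lambda_{j+1}(\omega)}$. It carries each of the segments
isometrically onto one of the segments and fixes the origin, so it is
nonexpansive. The mapping $(\omega,y)\mapsto F_\omega(y)$ is measurable. Set
\begin{equation}\label{eq:U}
 (Ux)(\omega)=F_\omega\bigl(x(\sigma\omega)\bigr)\qquad(x\in X).
\end{equation}
Since $\sigma$ preserves $\PP$, this defines a nonexpansive self-mapping of
$X$, and $Uo=o$. If $j=\lambda_n(\sigma\omega)$, then
$\tau_j(\sigma\omega)=\tau_n(\sigma\omega)$. By \eqref{eq:tau} we get
$\tau_{j+1}(\omega)=\tau_{n+1}(\omega)$, and so
$\lambda_{j+1}(\omega)=\lambda_{n+1}(\omega)$. This shows that $Ux_n=x_{n+1}$.

To see that $U$ has no other fixed point, write $x\in X$ as
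$x(\omega)=t(\omega)e_{j(\omega)}$, with $j(\omega)=0$ when $t(\omega)=0$, and put
\[
 g(x)=\int t(\omega)\arctan\tau_{j(\omega)}(\omega)\,d\PP.
\]
If $x\neq o$, then \eqref{eq:tau} gives
\begin{align*}
 g(Ux)&=\int t(\sigma\omega)\arctan\tau_{j(\sigma\omega)+1}(\omega)\,d\PP\\
 &>\int t(\sigma\omega)\arctan\tau_{j(\sigma\omega)}(\sigma\omega)\,d\PP=g(x).
\end{align*}
Hence $\Fix(U)=\{o\}$.

Finally, \eqref{eq:a} and \eqref{eq:distances} show that
\[
 2d(Ux_n,Ux_m)^2=d(Ux_n,x_m)^2+d(Ux_m,x_n)^2\qquad(n\neq m).
\]
Thus $U$ is metrically nonspreading on $E=\{x_n:n\in\N_0\}$. The mapping $T$
given by Lemma~\ref{lem:patch} satisfies $T^nx_0=x_n$ and $\Fix(T)=\{o\}$. The
conclusion follows from \eqref{eq:distances} and \eqref{eq:moments}.
\end{proof}

\begin{remark}\label{rem:branch}
Suppose that equality holds in \eqref{eq:main} in an Hadamard space for some
$n\geq2$, with $R>0$. The set $\Fix(T)$ is closed and convex
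\cite[Section~2]{K}; let $u$ be its point nearest to $x$. By
Lemma~\ref{lem:upper}~(i), $d(x,T^mx)=2R$ for $2\leq m\leq n+1$. Hence $u$ is
the midpoint of the geodesics from $x$ to the two distinct points $T^nx$ and
$T^{n+1}x$. So equality requires branching geodesics, and it cannot occur in
an Hadamard manifold.
\end{remark}

Nevertheless, smoothness does not lower the constant.

\begin{theorem}\label{thm:manifold}
Let $n\in\N$ and $\varepsilon>0$. There exist a finite dimensional Hadamard
manifold $M$, a metrically nonspreading self-mapping $T$ of $M$, and points
$o\in\Fix(T)$ and $x_0\in M$ such that $d(x_0,o)=1$ and
\[
 d(T^nx_0,T^{n+1}x_0)^2\geq(4-\varepsilon)c_n.
\]
\end{theorem}

\begin{proof}
Keep $\Omega$, $\sigma$, and $\lambda_j$ from the preceding proof. Let $Y$ now
be the real hyperbolic space of dimension $n+2$ and curvature $-\kappa^2$,
where $\kappa>0$. Choose $o\in Y$ and points $e_0,\dots,e_{n+1}$ at distance
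$1$ from $o$ in mutually orthogonal directions. Their mutual distance
$\delta$ satisfies $\cosh(\kappa\delta)=\cosh^2\kappa$. Hence
$\delta^2\geq4-\varepsilon$ if $\kappa$ is large enough.

For each $\omega$, the assignment $o\mapsto o$,
$e_j\mapsto e_{\lambda_{j+1}(\omega)}$ $(0\leq j\leq n)$ is nonexpansive. Only
finitely many assignments occur. For each of them we fix an extension given
by Lemma~\ref{lem:Valentine}, and we obtain nonexpansive mappings
$F_\omega\colon Y\to Y$. Define $U$ on $L^2(\Omega;Y)$ by \eqref{eq:U}, and put
$x_j(\omega)=e_{\lambda_j(\omega)}$ for $j\leq n+1$. As before, $U$ is
nonexpansive and fixes the constant mapping $o$, and $Ux_j=x_{j+1}$ for
$j\leq n$. Moreover, $d(x_j,o)=1$ and $d(x_j,x_k)^2=\delta^2a(j,k)$.

Let $M$ consist of those elements of $L^2(\Omega;Y)$ which are functions of
$(\lambda_0,\dots,\lambda_{n+1})$. This random vector takes finitely many
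values. Hence $M$ is a closed convex subset isometric to a finite product of
rescaled copies of $Y$, and so it is an Hadamard manifold. It contains
$o,x_0,\dots,x_{n+1}$. Applying Lemma~\ref{lem:patch} to the restriction of
$P_MU$ to $M$, with $E=\{x_0,\dots,x_n\}$, completes the proof.
\end{proof}

\section{The optimal constant in Hilbert spaces}
\label{sec:Hilbert}

For $n\in\N$, let $h_n$ be the least number such that
\[
 \norm{T^nx-T^{n+1}x}^2\leq h_n\norm{x-u}^2
\]
whenever $C$ is a closed convex subset of a Hilbert space, $T$ is a
metrically nonspreading self-mapping of $C$, $x\in C$, and $u\in\Fix(T)$.
In this section, we find the asymptotic behavior of $h_n$.

The lower bound comes from the following orbits. Their first coordinate is
an averaged plane rotation, as in the extremal example of \cite{GY}. A new
orthogonal direction is added at each step to keep the orbit on the unit
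sphere.

\begin{lemma}\label{lem:spiral}
Let $0<\theta\leq\pi/2$. There are distinct unit vectors $x_0,x_1,\dots$ in a
separable Hilbert space such that
\begin{equation}\label{eq:boundary}
 \norm{x_0-x_m}^2=2(1-\cos^m\theta\cos m\theta)\qquad(m\in\N)
\end{equation}
and
\begin{equation}\label{eq:harmonic}
 2\norm{x_{n+1}-x_{m+1}}^2=\norm{x_{n+1}-x_m}^2+\norm{x_n-x_{m+1}}^2
 \qquad(n\neq m).
\end{equation}
The mapping $0\mapsto0$, $x_n\mapsto x_{n+1}$ is metrically nonspreading on
$\{0,x_0,x_1,\dots\}$. If $\theta=\pi/2$, then $\norm{x_n-x_m}^2=2a(n,m)$ for
all $n,m\in\N_0$.
\end{lemma}

\begin{proof}
Regard $\C$ as the Euclidean plane and let $H=\C\oplus\ell^2(\N_0^2)$. Denote
the unit vectors of the second summand by $e_{k,l}$. Let $S$ be the linear
isometry of $H$ which multiplies the first summand by $e^{2\ii\theta}$ and
sends $e_{k,l}$ to $e_{k,l+1}$. Put $x_0=(1,0)$ and
\[
 x_{n+1}=\tfrac12(x_n+Sx_n)+s_ne_{n,0},\qquad
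 s_n=\bigl(1-\tfrac14\norm{x_n+Sx_n}^2\bigr)^{1/2}.
\]
By induction, $x_n$ is a unit vector in the span of $\C$ and the vectors
$e_{k,l}$ with $k<n$. Its first coordinate is $(e^{\ii\theta}\cos\theta)^n$,
which gives \eqref{eq:boundary}.

We have $2x_{n+1}-x_n=Sx_n+2s_ne_{n,0}$. The vectors $e_{n,0}$ are orthogonal
to each other and to the range of $S$. Thus
$\ip{2x_{n+1}-x_n}{2x_{m+1}-x_m}=\ip{x_n}{x_m}$ for $n\neq m$, that is,
\[
 2\ip{x_{n+1}}{x_{m+1}}=\ip{x_{n+1}}{x_m}+\ip{x_n}{x_{m+1}}.
\]
For unit vectors this is \eqref{eq:harmonic}.

If $\theta<\pi/2$, the first coordinates of the $x_n$ have distinct moduli. If
$\theta=\pi/2$, then \eqref{eq:boundary} and \eqref{eq:harmonic} give
$\norm{x_n-x_m}^2=2a(n,m)$. In both cases the $x_n$ are distinct, so the
mapping in the statement is well defined. It satisfies \eqref{eq:mn} for the
pairs $(x_n,x_m)$ by \eqref{eq:harmonic}, and for the pairs $(x_n,0)$ because
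$\norm{x_{n+1}}=\norm{x_n}$.
\end{proof}

When the diameter is used as the scale, this already shows that Hilbert
spaces behave no better than arbitrary metric spaces; compare
Lemma~\ref{lem:upper}~(ii).

\begin{corollary}\label{cor:diameter}
There exist a closed convex subset $C$ of $\ell^2$ with $\diam C=\sqrt2$, a
metrically nonspreading self-mapping $T$ of $C$ which fixes $0$, and a unit
vector $x_0\in C$ such that
\[
 \norm{T^nx_0-T^mx_0}^2=a(n,m)(\diam C)^2
\]
for all $n,m\in\N_0$.
\end{corollary}

\begin{proof}
Take $\theta=\pi/2$ in Lemma~\ref{lem:spiral}. The set $\{0,x_0,x_1,\dots\}$
has diameter $\sqrt2$, and so does its closed convex hull $C$. Now apply
Lemma~\ref{lem:extension}.
\end{proof}

To estimate $h_n$, let $M_n$ be a random variable with
$\PP(M_n=m)=p_n(m)/c_n$, and put
\[
 \Phi_n(\theta)=\sum_mp_n(m)(1-\cos m\theta)
 =c_n\,\EE(1-\cos\theta M_n).
\]

\begin{lemma}\label{lem:weights}
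The following hold.
\begin{enumerate}
 \item[(i)] For each $m$, the sequence $\{n^3p_n(m)\}_n$ is nondecreasing.
 \item[(ii)] $M_n/(2\sqrt n)$ converges in distribution to a random variable
 $Z$ with $\PP(Z>s)=e^{-s^2}$ for $s\geq0$.
 \item[(iii)] If $\sqrt n\,\theta_n\to t\in[0,\infty)$ along a subsequence,
 then $\Phi_n(\theta_n)/c_n\to2tD(t)$ along that subsequence.
 \item[(iv)] $\limsup_nc_n^{-1}\max_\theta\Phi_n(\theta)\leq\Lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), we may assume that $2\leq m\leq n+1$. Put $q=2n-m+3$. Then
$q\geq n+2$ and $4(n+1)(n-m+2)\leq q^2$, so that
\[
 \frac{p_{n+1}(m)}{p_n(m)}=\frac{(q-1)(q-2)}{4(n+1)(n-m+2)}
 \geq\Bigl(1-\frac1q\Bigr)\Bigl(1-\frac2q\Bigr)
 \geq\frac{n(n+1)}{(n+2)^2}\geq\frac{n^3}{(n+1)^3}.
\]

For (ii), take $k=\lfloor2s\sqrt n\rfloor$ in \eqref{eq:tail}. The logarithm
of the product is $-k^2/(4n)+O(n^{-1/2})$, which tends to $-s^2$.

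In (iii), $\theta_nM_n$ converges in distribution to $2tZ$. Integration by
parts gives
\[
 \EE(1-\cos2tZ)=2t\int_0^\infty e^{-s^2}\sin2ts\,ds.
\]
The last integral equals $D(t)$, since both functions solve $y'=1-2ty$ with
$y(0)=0$. This proves (iii). By the Riemann--Lebesgue lemma, the same formula
shows that $2tD(t)\to1$ as $t\to\infty$. Hence $1\leq\Lambda\leq2$.

We turn to (iv). For $2\leq m\leq n$, the ratio
\[
 \frac{p_n(m+1)}{p_n(m)}=\frac{2m}{m-1}\cdot\frac{n-m+1}{2n-m}
\]
decreases with $m$, so $p_n$ is unimodal. By \eqref{eq:tail} and
\eqref{eq:tk},
\[
 p_n(k+1)\leq c_n\,\frac kn\,e^{-k(k-1)/(4n)}\leq\frac{2c_n}{\sqrt n}
 \qquad(0\leq k\leq n).
\]
It follows that
\[
 \Bigl\lvert(1-e^{\ii\theta})\sum_mp_n(m)e^{\ii m\theta}\Bigr\rvert
 \leq\sum_m\abs{p_n(m)-p_n(m-1)}\leq\frac{4c_n}{\sqrt n}.
\]
Since $\abs{1-e^{\ii\theta}}\geq2\theta/\pi$ on $[0,\pi]$, we obtain
\begin{equation}\label{eq:high}
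 \frac{\Phi_n(\theta)}{c_n}\leq1+\frac{2\pi}{\sqrt n\,\theta}
 \qquad(0<\theta\leq\pi).
\end{equation}
Let $\theta_n\in[0,\pi]$ maximize the even $2\pi$-periodic function $\Phi_n$.
Every subsequence of $\{\sqrt n\,\theta_n\}$ has a further subsequence with a
limit in $[0,\infty]$. We use (iii) if that limit is finite and
\eqref{eq:high} if it is infinite. In both cases the upper limit of
$\Phi_n(\theta_n)/c_n$ along the further subsequence is at most $\Lambda$.
\end{proof}

\begin{theorem}\label{thm:Dawson}
With $\Lambda$ as in \eqref{eq:constants},
\[
 \lim_{n\to\infty}\frac{h_n}{c_n}
 =\lim_{n\to\infty}\sqrt{\pi n}\,h_n=2\Lambda.
\]
\end{theorem}

\begin{proof}
We first prove the lower bound. Let $0<\theta\leq\pi/2$ and let $\{x_n\}$ be as
in Lemma~\ref{lem:spiral}. By Lemma~\ref{lem:extension}, it is an orbit of a
metrically nonspreading self-mapping of the whole Hilbert space which fixes
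$0$. We use the equality case of \eqref{eq:paths}, the inequality
$0\leq1-\cos^m\theta\leq m\theta^2/2$, and \eqref{eq:moments}. They give
\[
 h_n\geq\norm{x_n-x_{n+1}}^2
 =2\sum_{m\geq2}p_n(m)(1-\cos^m\theta\cos m\theta)
 \geq2\Phi_n(\theta)-\theta^2.
\]
Fix $t>0$ and take $\theta=t/\sqrt n$ for large $n$. Then $\theta^2=o(c_n)$,
and Lemma~\ref{lem:weights}~(iii) gives $\liminf_nh_n/c_n\geq4tD(t)$. Taking
the supremum over $t$, we get $\liminf_nh_n/c_n\geq2\Lambda$.

We next prove the upper bound. Let $T$, $x$, and $u$ be as in the definition
of $h_n$. After a translation and a dilation, we may assume that $u=0$ and
$\norm x=1$. The points $x_j=T^jx$ satisfy $\norm{x_j}\leq1$ by
\eqref{eq:quasi}. Fix an integer $L$ with $1\leq L<n$. By
Lemma~\ref{lem:weights}~(i), $p_{n-j}(m)\leq(1-L/n)^{-3}p_n(m)$ for
$0\leq j<L$. Averaging Lemma~\ref{lem:upper}~(i) over these $j$, we obtain
\begin{equation}\label{eq:average}
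 \Bigl(1-\frac Ln\Bigr)^3\norm{x_n-x_{n+1}}^2
 \leq\frac1L\sum_{m\geq2}p_n(m)\sum_{j=0}^{L-1}\norm{x_j-x_{j+m}}^2.
\end{equation}

Put $y_j=x_j$ for $0\leq j<L$, and $y_j=0$ for all other $j\in\Z$. At most $m$
indices in the inner sum satisfy $j+m\geq L$, and each of them contributes
at most $4$. Hence
\begin{equation}\label{eq:cut}
 \sum_{j=0}^{L-1}\norm{x_j-x_{j+m}}^2
 \leq\sum_{j\in\Z}\norm{y_j-y_{j+m}}^2+4m.
\end{equation}
Let $\hat y(\theta)=\sum_je^{\ii j\theta}y_j$, with values in the
complexification of the Hilbert space. Parseval's identity yields
\begin{equation}\label{eq:Parseval}
\begin{split}
 \sum_{m\geq2}p_n(m)\sum_{j\in\Z}\norm{y_j-y_{j+m}}^2
 &=\frac1{2\pi}\int_{-\pi}^{\pi}2\Phi_n(\theta)\norm{\hat y(\theta)}^2d\theta\\
 &\leq2L\max_\theta\Phi_n(\theta).
\end{split}
\end{equation}
Combining \eqref{eq:average}, \eqref{eq:cut}, \eqref{eq:Parseval}, and
\eqref{eq:moments}, we arrive at
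\[
 h_n\leq\Bigl(1-\frac Ln\Bigr)^{-3}
 \Bigl(2\max_\theta\Phi_n(\theta)+\frac4L\Bigr).
\]
For $L=\lfloor n^{3/4}\rfloor$ we have $L/n\to0$ and $1/L=o(c_n)$. Therefore
Lemma~\ref{lem:weights}~(iv) gives $\limsup_nh_n/c_n\leq2\Lambda$.
\end{proof}

\section{Applications to individual orbits}
\label{sec:orbits}

The mappings used for the lower bound in Theorem~\ref{thm:Dawson} depend on
$n$. In this section, we show that this dependence is unavoidable. Along a
fixed orbit, the leading constant is controlled by the limiting distance
between the orbit and its $\Delta$-limit.

\begin{theorem}\label{thm:orbit}
Let $T$ be a metrically nonspreading self-mapping of an Hadamard space $X$
with $\Fix(T)\neq\emptyset$, let $x\in X$, and let $u$ be the $\Delta$-limit of
$\{T^nx\}$. Then $r=\lim_nd(T^nx,u)$ exists, $r\leq R=d(x,\Fix(T))$, and
\begin{equation}\label{eq:orbit}
 \limsup_n\sqrt{\pi n}\,d(T^nx,T^{n+1}x)^2\leq4r^2.
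\end{equation}
If $X$ is a closed convex subset of a Hilbert space, then \eqref{eq:orbit}
holds with $2r^2$ in place of $4r^2$. Each of the two bounds is attained by
an example with $r=R=1$.
\end{theorem}

\begin{proof}
Put $x_n=T^nx$. By Theorem~\ref{thm:K}, $u$ exists and is a fixed point. Thus
$\{d(x_n,u)\}$ is nonincreasing by \eqref{eq:quasi}. For every $v\in\Fix(T)$
we have $r\leq\limsup_nd(x_n,v)\leq d(x,v)$, and so $r\leq R$.

Fix $j\in\N_0$. For $n>j$, Lemma~\ref{lem:upper}~(i) says that
\[
 d(x_n,x_{n+1})^2\leq c_{n-j}\,\EE\,d(x_j,x_{j+M_{n-j}})^2.
\]
The orbit is bounded, and $M_{n-j}\to\infty$ in probability by
Lemma~\ref{lem:weights}~(ii). Since $\sqrt{\pi n}\,c_{n-j}\to1$, it follows
that
\[
 \limsup_n\sqrt{\pi n}\,d(x_n,x_{n+1})^2\leq\limsup_md(x_j,x_m)^2.
\]
The right-hand side is at most $(d(x_j,u)+r)^2$. In a Hilbert space it equals
$\norm{x_j-u}^2+r^2$, because $\{x_m\}$ converges weakly to $u$. Letting
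$j\to\infty$ proves both bounds.

In the examples of Theorem~\ref{thm:extremal} and
Corollary~\ref{cor:diameter}, we have $R\leq1$, and the left-hand side of
\eqref{eq:orbit} equals $4$ and $2$, respectively. Hence $r=R=1$ and equality
holds.
\end{proof}

\begin{corollary}\label{cor:strong}
In the setting of Theorem~\ref{thm:orbit}, suppose that $\{T^nx\}$ has a
subsequence which converges in the metric, as happens when $X$ is compact.
Then $d(T^nx,T^{n+1}x)=o(n^{-1/4})$.
\end{corollary}

\begin{proof}
The limit of the subsequence must be $u$, so $r=0$.
\end{proof}

Our last example shows that Corollary~\ref{cor:strong} is best possible, even
for compact convex subsets of Hilbert spaces.

\begin{example}\label{expl:compact}
Let $\{\varepsilon_n\}$ be a nonincreasing sequence of positive numbers
tending to $0$. There exist a compact convex subset $C$ of a Hilbert space,
a metrically nonspreading self-mapping $T$ of $C$ with a fixed point, and
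$x\in C$ such that $\norm{T^nx-T^{n+1}x}^2\geq2\varepsilon_nc_n$ for all
$n\in\N$.
\end{example}

\begin{proof}
Let $\{x_j\}$ be given by Lemma~\ref{lem:spiral} with $\theta=\pi/2$. For
$k\in\N$, put $w_k=(\varepsilon_k-\varepsilon_{k+1})^{1/2}$, and let $C_k$ be
the convex hull of $0,w_kx_0,\dots,w_kx_{k+1}$. By
Lemma~\ref{lem:extension}, there is a metrically nonspreading self-mapping
$T_k$ of $C_k$ with $T_k0=0$ and $T_k(w_kx_j)=w_kx_{j+1}$ for $j\leq k$.

Each $C_k$ is compact and lies in the ball of radius $w_k$ about $0$, and
$\sum_kw_k^2=\varepsilon_1$. Hence $C=\prod_kC_k$ is a compact convex subset of
the Hilbert direct sum. Let $T$ act as $T_k$ on the $k$th coordinate. It
fixes $0$, and summing \eqref{eq:mn} over the coordinates shows that it is
metrically nonspreading. For $x=(w_kx_0)_k$, we obtain
\[
 \norm{T^nx-T^{n+1}x}^2\geq\sum_{k\geq n}w_k^2\norm{x_n-x_{n+1}}^2
 =2\varepsilon_nc_n.\qedhere
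\]
\end{proof}

\begin{thebibliography}{99}

\bibitem{ALL}
D.~Ariza-Ruiz, L.~Leu\c{s}tean, and G.~L\'opez-Acedo,
\emph{Firmly nonexpansive mappings in classes of geodesic spaces},
Trans. Amer. Math. Soc. \textbf{366} (2014), 4299--4322.

\bibitem{B}
M.~Ba\v{c}\'ak,
\emph{Convex analysis and optimization in Hadamard spaces},
De Gruyter, Berlin, 2014.

\bibitem{BB}
J.-B.~Baillon and R.~E.~Bruck,
\emph{The rate of asymptotic regularity is $O(1/\sqrt n)$},
Theory and applications of nonlinear operators of accretive and monotone
type, Dekker, New York, 1996, pp.~51--81.

\bibitem{BC}
M.~Bravo and R.~Cominetti,
\emph{Sharp convergence rates for averaged nonexpansive maps},
Israel J. Math. \textbf{227} (2018), 163--188.

\bibitem{CK}
P.~Chaipunya and F.~Kohsaka,
\emph{The proximal point method and its two variants for monotone vector
fields in Hadamard spaces}, arXiv:2605.01354.

\bibitem{CSV}
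R.~Cominetti, J.~A.~Soto, and J.~Vaisman,
\emph{On the rate of convergence of Krasnosel'ski\u{\i}--Mann iterations and
their connection with sums of Bernoullis},
Israel J. Math. \textbf{199} (2014), 757--772.

\bibitem{GL}
A.~Genel and J.~Lindenstrauss,
\emph{An example concerning fixed points},
Israel J. Math. \textbf{22} (1975), 81--86.

\bibitem{G}
D.~Griffeath,
\emph{Additive and cancellative interacting particle systems},
Lecture Notes in Math., vol.~724, Springer, Berlin, 1979.

\bibitem{GY}
G.~Gu and J.~Yang,
\emph{Tight sublinear convergence rate of the proximal point algorithm for
maximal monotone inclusion problems},
SIAM J. Optim. \textbf{30} (2020), 1905--1921.

\bibitem{K}
F.~Kohsaka,
\emph{Fixed points of metrically nonspreading mappings in Hadamard spaces},
arXiv:1811.12698.

\bibitem{K26}
F.~Kohsaka,
\emph{Sion's minimax theorem and the proximal point algorithm in Hadamard
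spaces}, arXiv:2605.00728.

\bibitem{KT}
F.~Kohsaka and W.~Takahashi,
\emph{Fixed point theorems for a class of nonlinear mappings related to
maximal monotone operators in Banach spaces},
Arch. Math. (Basel) \textbf{91} (2008), 166--177.

\bibitem{LS}
U.~Lang and V.~Schroeder,
\emph{Kirszbraun's theorem and metric spaces of bounded curvature},
Geom. Funct. Anal. \textbf{7} (1997), 535--560.

\bibitem{L}
L.~Leu\c{s}tean,
\emph{A quadratic rate of asymptotic regularity for $\CAT(0)$-spaces},
J. Math. Anal. Appl. \textbf{325} (2007), 386--399.

\bibitem{M}
G.~J.~Minty,
\emph{On the extension of Lipschitz, Lipschitz--H\"older continuous, and
monotone functions},
Bull. Amer. Math. Soc. \textbf{76} (1970), 334--339.

\bibitem{St}
K.-T.~Sturm,
\emph{Probability measures on metric spaces of nonpositive curvature},
Contemp. Math., vol.~338, Amer. Math. Soc., Providence, RI, 2003,
pp.~357--390.

\bibitem{S}
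T.~Suzuki,
\emph{Fixed point theorems for a new nonlinear mapping similar to a
nonspreading mapping},
Fixed Point Theory Appl. \textbf{2014} (2014), Article~47.

\bibitem{V}
F.~A.~Valentine,
\emph{Contractions in non-Euclidean spaces},
Bull. Amer. Math. Soc. \textbf{50} (1944), 710--713.

\end{thebibliography}

\end{document}
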